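# Hidden Factorial Structure Can Be Learned at the Optimal Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional distribution between $N$ input tokens and $M$ output tokens has hidden factorial structure if, after an unknown relabeling, it is a product of small tables. Experiments show that softmax networks benefit from this structure, but the existing guarantee requires an exponential search and more than $NM$ samples. We give a polynomial-time procedure that returns a softmax model of width $\tilde O(1/\kappa)$ and Kullback–Leibler loss $\tilde O((N+M)/(\kappa n))$ from $n$ samples, where $\kappa$ is the smallest table entry. This is the minimax rate, up to logarithms, when $\kappa$ is fixed or $N\ge M$. No separation, identifiability or sparsity is assumed. On an arbitrary distribution, the procedure competes with the best factorial approximation, with a leading constant as close to one as desired.

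## 1 Introduction

**Context and motivations.** Learning a general conditional distribution $p(y|x)$ takes about $NM$ samples. Arnal, Berenfeld, Rosenberg and Cabannes (2024) suggested a reason why neural networks need far fewer: tokens may be tuples of hidden factors, with the output factors independent given the input. They asked whether this structure lowers both the statistical and the computational cost of learning, and found experimentally that it does.

Their theory leaves the question open. They prove that a narrow softmax model represents $p$, without a way to find it. They also give an estimator that is as accurate as if the factorization were known. However, it enumerates all factorizations, and it needs a separation parameter $\omega<1$ and a target accuracy below $\omega/\sqrt{NM}$. Its guarantee therefore starts after $NM$ samples, when a histogram already works.

Low-rank methods do not close this gap. With $\log_2M$ binary factors of probabilities $0.2$ and $0.8$, the entries of one row of $p(y|x)$ differ by a factor $M^2$. The usual $1/n$ bounds for low-rank logits degrade polynomially in this ratio.

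**Contributions.** We show that the structure can be exploited efficiently without being identified. Our procedure alternates between fitting wide embeddings by penalized cross-entropy and freezing a few random projections of them. The frozen features define the penalty of the next round. Our results are as follows.

1. In polynomial time, we learn a softmax model of width $\tilde O(1/\kappa)$ and loss $\tilde O((N+M)/(\kappa n))$, for any dependency graph. To our knowledge, no efficient estimator was known to reach this rate, even for binary factors.
2. The guarantee is an oracle inequality that holds for every distribution, factorial or not.
3. With factorization-compatible embeddings and a bounded number of parents, $N$ is replaced by a polynomial in the total size of the input factors. This gives generalization to unseen inputs.

**Related works.** Rates of order $1/n$ for low-rank logits are obtained by Klopp et al. (2015), Chen and Wainwright (2015) and Negahban et al. (2018). They use a uniform curvature bound, which costs a factor exponential in the range of the logits, here a power of $M$. Norm-based arguments (Srebro and Shraibman, 2005; Foygel et al., 2011) avoid that cost but give rates of order $n^{-1/2}$. Choi et al. (2026) analyze gradient descent for the same architecture on the population loss, with fixed rank and bounded logits.

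Finding the hidden coordinates is a form of independent component analysis over finite alphabets (Painsky et al., 2016). It has been studied for nearly uniform Kronecker graphs (Liao et al., 2023) and solved for the percolated hypercube (Kapralov et al., 2026; Buhai et al., 2026). In our setting the coordinates need not be identifiable.

Several of our ingredients are borrowed. Korchinski et al. (2025) observed that product structure makes differences of log-probabilities isolate single attributes, and Lemma 1 is a stable version of this fact. Turning a wide representation into a few random features follows Johnson and Lindenstrauss (1984) and Balcan et al. (2006). Our use of leverage scores in matrix concentration follows Spielman and Srivastava (2011). Kelner et al. (2023) also alternate error reduction with rank control, in matrix completion.

## 2 Setting

Let $|\mathcal X|=N$ and $|\mathcal Y|=M\ge2$. We observe $n$ independent pairs from an unknown distribution $p$ on $\mathcal X\times\mathcal Y$. The loss of a conditional distribution $g$ is
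$$\mathcal L(g)=\mathbb E_{(X,Y)\sim p}\Big[\log\frac{p(Y|X)}{g(Y|X)}\Big].$$
A *softmax model of width $d$* is given by embeddings $e_x,u_y\in\mathbb R^d$ through
$$\hat p(y|x)=\frac{\exp(u_y^\top e_x)}{\sum_{y'}\exp(u_{y'}^\top e_x)}.$$
The letters $c,C$ denote positive universal constants, and $\tilde O$ hides powers of $\log(NMn/\kappa)$. Running times count operations on real numbers.

### 2.1 The Factorization Hypothesis

The hypothesis of Arnal et al. is that, for unknown bijections $\mathcal X\cong\prod_{i\le k}\mathcal X_i$ and $\mathcal Y\cong\prod_{j\le\ell}\mathcal Y_j$,
$$p(y|x)=\prod_{j\le\ell}p(y_j|\mathrm{pa}_j),\qquad \mathrm{pa}_j=(x_i)_{i\in I_j}.\tag{FH}$$
We write $q_j=|\mathcal Y_j|\ge2$ and call the numbers $p(y_j|\mathrm{pa}_j)$ *table entries*.

We work with a class that covers every choice of parents. Let $\mathcal H$ be a known $m$-dimensional space of functions on $\mathcal X$ that contains the constants. For $\kappa\in(0,1/2]$, let $\mathcal P_\kappa(\mathcal H)$ be the set of conditional distributions that can be written, for some bijection $\mathcal Y\cong\prod_j\mathcal Y_j$, as
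$$g(y|x)=\prod_{j\le\ell}g_j(y_j|x),\qquad g_j(a|x)\ge\kappa,\qquad\log g_j(a|\cdot)\in\mathcal H,$$
where each $g_j(\cdot|x)$ is a distribution on $\mathcal Y_j$. The bound $\kappa$ concerns single factors, so $g(y|x)$ can be as small as $\kappa^\ell$.

**Example (Dirichlet tables).** Arnal et al. draw their tables from a Dirichlet law with parameter $\alpha$. Suppose that $\alpha$ is fixed and that factor sizes and numbers of parents are bounded. There are then $O(\log M)$ entries, each below $t$ with probability $O(t^\alpha)$. Hence $1/\kappa$ is polylogarithmic in $M$ with high probability.

### 2.2 Input Embeddings

**Learned embedding.** Nothing is known about the inputs. We take $\mathcal H=\mathbb R^{\mathcal X}$, so that $m=N$.

**Factorization-compatible embedding.** We are given vectors $\tilde e_x=\sum_iE_i\mathbf 1_{x_i}$, where $\mathbf 1_{x_i}$ is a one-hot vector and the unknown matrix $[E_1\cdots E_k]$ has full column rank. Each indicator $1\{x_i=a\}$ is then linear in $\tilde e_x$. If $|I_j|\le s$, every function of $\mathrm{pa}_j$ is therefore a polynomial of degree at most $s$ in $\tilde e_x$. We let $\mathcal H$ be the space of these polynomials, so that $m\le(1+\sum_i|\mathcal X_i|)^s$. The output factorization remains hidden.

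## 3 Theoretical Analysis

All proofs are in the Theory Supplement.

### 3.1 Computational Complexity

**Theorem 1.** *Let $\kappa\in(0,1/2]$, $\rho\in(0,1]$ and $L=\lceil\log_2(NMn/\kappa)\rceil$. The procedure of Section 4 runs in time $\mathrm{poly}(N,M,n,1/\kappa,1/\rho)$. It returns a softmax model $\hat p$ of width at most $CL^7/(\rho\kappa)$ such that, for every distribution $p$ on $\mathcal X\times\mathcal Y$,*
$$\mathbb E\,\mathcal L(\hat p)\le(1+\rho)\inf_{g\in\mathcal P_\kappa(\mathcal H)}\mathcal L(g)+CL^{10}\,\frac{m+M}{\rho\,\kappa\,n}.$$

The procedure knows neither the factor sizes, nor the graph, nor the law of $X$. For fixed $\kappa$ and $\rho$ its width is polylogarithmic, so the exponential compression established by Arnal et al. can be reached from data.

**Corollary 2.** *Suppose that $p$ satisfies (FH), let $q=\max_jq_j$, and take $\rho=1$.*

1. *If all table entries are at least $\kappa$, then $\mathbb E\mathcal L(\hat p)=\tilde O\big((N+M)/(\kappa n)\big)$.*
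2. *For arbitrary tables, zeros included, and $n\ge4q(N+M)$, the choice $\kappa=\sqrt{(N+M)/(qn)}$ gives $\mathbb E\mathcal L(\hat p)=\tilde O\big(\sqrt{q(N+M)/n}\big)$.*
3. *With a factorization-compatible embedding and $|I_j|\le s$, both statements hold with $(1+\sum_i|\mathcal X_i|)^s$ in place of $N$, outside the logarithms.*

For uniform inputs and $n\le N/2$, the average loss on inputs absent from the sample is at most $2\mathcal L(\hat p)$. The third statement thus covers unseen inputs. It is additive in $m$ and $M$, whereas logistic regression on the same features has $mM$ parameters.

**Remark (Unknown $\kappa$).** Given $J$ predictors and $n'$ fresh samples, the progressive mixture rule has expected loss within $\log J/(n'+1)$ of the best predictor (Catoni, 2004). Applied to dyadic values of $\kappa$, it gives the loss bound of Theorem 1 for all $\kappa\ge1/n$ at once. The output is then a mixture of softmax models.

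### 3.2 Statistical Complexity

A standard argument shows that unlimited computation does not improve the rate.

**Theorem 3.** *Let $N,M\ge2$ be powers of two, let $1/(2M)\le\kappa\le1/4$, and let $X$ be uniform. Every estimator satisfies*
$$\sup_{p(\cdot|\cdot)\in\mathcal P_\kappa(\mathbb R^{\mathcal X})}\mathbb E\,\mathcal L(\hat p)\ge c\min\Big\{1,\frac{N/\kappa+M}{n}\Big\}.$$
*The lower bound $c\min\{1,(N+M)/n\}$ already holds for binary factors, table entries in $[1/4,3/4]$ and a graph with one edge.*

When $N\ge M$, Theorem 1 is therefore optimal in $N$, $n$ and $\kappa$ simultaneously, up to logarithms. For fixed $\kappa$ it is optimal for all $N$ and $M$.

## 4 Training Procedure

### 4.1 Design

Set
$$B=L^2,\quad R=\frac{12L^6}{\kappa},\quad\lambda=\frac{\rho}{300R},\quad K=\Big\lceil\frac{2000L^4}{\kappa}\Big\rceil,\quad K'=\Big\lceil\frac{32L}{\lambda}\Big\rceil.$$
If $n<L$, we output the uniform distribution. Otherwise we form $L$ disjoint batches of size $b=\lfloor n/L\rfloor$. A *$K$-sketch* is a matrix with $K$ rows and independent $\mathcal N(0,1/K)$ entries.

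**Model specification.** Let $f:\mathcal X\to\mathbb R^{d_0}$ be frozen features. A parameter $\theta=(e,u,H)$ consists of embeddings of any width $d$ and one matrix $H_y\in\mathbb R^{d\times d_0}$ per output. Its logits, residual and cost are
$$\Lambda_\theta(x,y)=u_y^\top e_x,\qquad r_\theta(x,y)=e_x-H_yf_x,\qquad c_\theta=-\Lambda_\theta+\lambda\|r_\theta\|^2.$$
We call $\theta$ *feasible for $f$* if the coordinates of $e$ lie in $\mathcal H$ and, for all $x$ and $y$,
$$\|e_x\|^2\le R,\quad\|r_\theta(x,y)\|^2\le R,\quad\|u_y\|^2\le L,\quad\Lambda_\theta(x,y)\ge-B,\quad\sum_{y'}\exp\Lambda_\theta(x,y')\le1.$$

**Rounds.** Start with no features: $f^1$ has dimension zero. For $t=1,\dots,L$:

1. Find $\theta_t=(e^t,u^t,H^t)$, feasible for $f^t$, that minimizes the average of $c_\theta$ on batch $t$ to within $1/n$.
2. Draw a $K$-sketch $G_t$ and set $f_x^{t+1}=(f^t_x,G_te^t_x)$.

Step 1 is a convex program in the Gram matrix of the parameters. In the first round the penalty is a weight decay on $e$.

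**Output.** Draw $\tau\in\{1,\dots,L\}$ with probabilities $\pi_t=2^{t-1}/(2^L-1)$, and draw a $K'$-sketch $G$. With $(e,u,H)=\theta_\tau$ and $f=f^\tau$, return the softmax model with embeddings
$$\hat e_x=(f_x,\;Ge_x),\qquad\hat u_y=\big(H_y^\top(I-G^\top G)u_y,\;Gu_y\big).\tag{1}$$

### 4.2 Mechanism

Two facts reinforce each other. First, an embedding with a small residual can barely overfit, whatever its width. The part $u_y^\top H_yf_x$ of its logits has only $d_0M$ parameters, and the remaining part fits noise in proportion to the size of the residual (Lemma 4).

Second, an accurate fit makes the residual of the *true* embedding small. That embedding is a linear function of the true logits at any output $y$ and at the outputs that differ from $y$ in one hidden factor. These neighbors are at least $\kappa$ times as likely as $y$, so their logits are also well estimated. Near each output, the true embedding is thus close to a linear image of the fitted one. The sketch passes this property on to the frozen features (Lemma 5).

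Together they give a contraction, which reaches the statistical error after logarithmically many rounds. The neighbors appear only in the analysis, and the procedure never has to find them.

## 5 Discussion

For tables bounded away from zero, the worst-case loss scales as $(N+M)/n$ up to logarithms, and this scaling is reached in polynomial time by a narrow softmax model. The gain comes from the factorization of the outputs. With learned embeddings, the sparsest and densest dependency graphs have the same minimax rate, up to logarithms.

The result has limits. It concerns our training procedure, and we do not show that plain stochastic gradient descent does as well. The logarithmic powers are not optimized. For tables with vanishing entries we obtain nearly linear sample complexity but only the rate $n^{-1/2}$, and we do not know whether $1/n$ is attainable efficiently there. Finally, under separation and beyond $NM$ samples, the exhaustive estimator of Arnal et al. has a smaller error bound than ours.

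## A Theory Supplement

Fix $g\in\mathcal P_\kappa(\mathcal H)$ together with its bijection. Write $\Lambda^\circ(x,y)=\log g(y|x)$ and $Q=\sum_jq_j$. The definitions give
$$\ell+1\le L,\qquad Q\le\min\{L/\kappa,M\},\qquad2NMn\le2^L,\qquad-B\le\Lambda^\circ\le0.$$
For a measure $W$ on $\mathcal X\times\mathcal Y$, we write $W\varphi$ for the integral of $\varphi$, and we write $P\varphi$ for its mean under $p$. Set
$$\mathcal E(\Lambda)=P[\log p(y|x)-\Lambda(x,y)],\qquad\mathcal E^\circ=\mathcal E(\Lambda^\circ)=\mathcal L(g),\qquad\Omega_\theta=P\|r_\theta\|^2.$$

We use the matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1). Let $A$ be a random $d_1\times d_2$ matrix with $\|A\|\le\beta$, $\|\mathbb EAA^\top\|\le\nu$ and $\|\mathbb EA^\top A\|\le\nu$. The average $\bar A$ of $b$ independent copies satisfies
$$\Pr(\|\bar A-\mathbb EA\|\ge z)\le(d_1+d_2)\exp\Big(-\frac{bz^2/2}{\nu+2\beta z/3}\Big).\tag{2}$$

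### A.1 Preliminary Lemmas

Let $y^{j\to a}$ be the output obtained from $y$ by setting its $j$-th factor to $a$. For $\varphi:\mathcal Y\to\mathbb R$, define $D_y\varphi\in\mathbb R^{1+Q}$ by
$$(D_y\varphi)_{j,a}=\varphi(y^{j\to a})-\frac1{q_j}\sum_{a'}\varphi(y^{j\to a'}),\qquad(D_y\varphi)_0=\varphi(y)-\sum_j(D_y\varphi)_{j,y_j}.$$
Let $\sigma_y(\varphi)=\sum_{j,a}\varphi(y^{j\to a})^2$. The product structure enters the proof only through the next lemma.

**Lemma 1 (Local decoding).**

1. *The vector $e^\circ_x=D_y\Lambda^\circ(x,\cdot)$ does not depend on $y$, and the coordinates of $e^\circ$ lie in $\mathcal H$. There are vectors $u^\circ_y$ with $\|u^\circ_y\|^2\le L$ and $\Lambda^\circ(x,y)=u_y^{\circ\top}e^\circ_x$.*
2. *$\|D_y\varphi\|^2\le3L\,\sigma_y(\varphi)$. In particular, $\|D_y\varphi\|^2\le R/4$ if $|\varphi|\le B$.*
3. *$\sum_yg(y|x)\sigma_y(\varphi)\le(L/\kappa)\sum_yg(y|x)\varphi(y)^2$ for every $x$.*

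*Proof.* Let $\mu_j(x)$ be the average of $\log g_j(a|x)$ over $a\in\mathcal Y_j$. Then $(e^\circ_x)_{j,a}=\log g_j(a|x)-\mu_j(x)$ and $(e^\circ_x)_0=\sum_j\mu_j(x)$. Taking $(u^\circ_y)_0=1$ and $(u^\circ_y)_{j,a}=1\{y_j=a\}$ proves the first claim.

Centering does not increase a sum of squares, so $\sum_{j,a}(D_y\varphi)_{j,a}^2\le\sigma_y(\varphi)$. Also $\varphi(y)^2\le\sigma_y(\varphi)$, so Cauchy–Schwarz gives $(D_y\varphi)_0^2\le2(\ell+1)\sigma_y(\varphi)$. This proves the second claim, since $3LQB^2\le R/4$.

For each $j$, we have $\sum_ag(y^{j\to a}|x)=g(y|x)/g_j(y_j|x)$. Hence
$$\sum_yg(y|x)\sum_a\varphi(y^{j\to a})^2=\sum_y\frac{g(y|x)}{g_j(y_j|x)}\varphi(y)^2\le\frac1\kappa\sum_yg(y|x)\varphi(y)^2.$$
Summing over $j$ proves the third claim. ∎

For nonnegative measures, let $h^2(W,W')=\sum_{x,y}(\sqrt W-\sqrt{W'})^2$. The pointwise inequality $W'\le2W+2(\sqrt{W'}-\sqrt W)^2$ gives, for $\varphi\ge0$,
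$$W'\varphi\le2W\varphi+2\|\varphi\|_\infty h^2(W,W').\tag{3}$$

**Lemma 2 (From loss to logits).** *Let $\Lambda\ge-B$ satisfy $\sum_y\exp\Lambda(x,y)\le1$ for all $x$. Put $W_\Lambda(x,y)=p(x)\exp\Lambda(x,y)$, $\Delta=\Lambda-\Lambda^\circ$ and $\mathcal E=\mathcal E(\Lambda)$. Then $h^2(p,W_\Lambda)\le\mathcal E\le B$, and*
$$P\Delta^2\le18B^2(\mathcal E+\mathcal E^\circ),\qquad P\|D_y\Delta(x,\cdot)\|^2\le5R(\mathcal E+\mathcal E^\circ).$$

*Proof.* The bound $\mathcal E\le B$ is immediate. Since $\log z\ge2(1-z^{-1/2})$ and $W_\Lambda$ has mass at most one,
$$\mathcal E\ge2-2\sum\sqrt{pW_\Lambda}\ge h^2(p,W_\Lambda).$$
The same holds for $W^\circ=W_{\Lambda^\circ}$, so $h^2(W_\Lambda,W^\circ)\le2(\mathcal E+\mathcal E^\circ)$.

For $|z|\le B$ we have $|\exp(z/2)-1|\ge|z|/(2+|z|)\ge|z|/(2B)$. As $|\Delta|\le B$,
$$W^\circ\Delta^2\le4B^2h^2(W_\Lambda,W^\circ)\le8B^2(\mathcal E+\mathcal E^\circ).$$
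Parts 2 and 3 of Lemma 1 then give
$$W^\circ\|D_y\Delta(x,\cdot)\|^2\le(3L^2/\kappa)\,W^\circ\Delta^2\le2R(\mathcal E+\mathcal E^\circ).$$
We pass from $W^\circ$ to $p$ with (3), using the uniform bounds $B^2$ and $R/4$. ∎

**Lemma 3 (Sketches).** *Let $G$ be a $K$-sketch, for any $K\ge1$. Let $\xi=v^\top(G^\top G-I)v'$ and $\zeta=\|v\|\|v'\|$. Then $\mathbb E\xi=0$, and $\mathbb E\exp(z\xi)\le\exp(2z^2\zeta^2/K)$ whenever $|z|\zeta\le K/4$. For $0<\delta\le1$, $\Pr(|\xi|>\delta\zeta)\le2\exp(-K\delta^2/8)$.*

*Proof.* The nonzero eigenvalues of the symmetric part of $vv'^\top$ are among $\mu_\pm=(v^\top v'\pm\zeta)/2$, and $\mu_+^2+\mu_-^2\le\zeta^2$. Thus $\xi$ has the law of $K^{-1}\sum_{i\le K}\sum_\pm\mu_\pm(Z_{i,\pm}^2-1)$, with independent standard Gaussians $Z_{i,\pm}$. The moment bound follows from $\mathbb E\exp(t(Z^2-1))\le\exp(2t^2)$ for $|t|\le1/4$. The tail bound is Markov's inequality with $z=\pm K\delta/(4\zeta)$. ∎

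### A.2 Uniform Deviations

Set $\gamma=\rho/(180B^2)$.

**Lemma 4.** *Fix $f:\mathcal X\to\mathbb R^{d_0}$, and let $\hat P$ be the empirical measure of $b$ independent samples. There is a random variable $Z\ge0$ such that, simultaneously for all $\theta,\theta'$ feasible for $f$,*
$$|(\hat P-P)(c_\theta-c_{\theta'})|\le\gamma P(\Lambda_\theta-\Lambda_{\theta'})^2+\frac\lambda2(\Omega_\theta+\Omega_{\theta'})+Z,$$
*and*
$$\mathbb EZ\le\frac Cb\Big(\frac{d_0M}\gamma+\frac{L^3(m+M)}\lambda\Big).$$

*Proof.* We work in $L^2(p)$. Let $\mathcal S$ be the space of functions $(x,y)\mapsto v_y^\top f_x$, which has dimension at most $d_0M$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. It acts separately for each value of $y$, so it commutes with multiplication by functions of $y$.

Let $\phi(x,y)$ be the vector of values of an orthonormal basis of $(I-\Pi)\mathcal H$. Then $P[\phi\phi^\top]=I$ and $P\|\phi\|^2\le m$. Define
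$$w_y=1+\sum_xp(x,y)\|\phi(x,y)\|^2,\qquad T=\{(x,y):\|\phi(x,y)\|^2\le bw_y\}.$$
We have $\sum_yw_y\le m+M$. Markov's inequality, applied for each $y$, gives $P(T^c)\le M/b$. We split $\Delta=\Lambda_\theta-\Lambda_{\theta'}$ as
$$\Delta=1_{T^c}\Delta+1_T\Pi\Delta+1_T(I-\Pi)\Lambda_\theta-1_T(I-\Pi)\Lambda_{\theta'}.$$

*Step 1: the pairs outside $T$.* Since $|\Delta|\le B$,
$$|(\hat P-P)[1_{T^c}\Delta]|\le Z_1:=B(\hat P+P)(T^c),\qquad\mathbb EZ_1\le2BM/b.$$

*Step 2: the linear part.* Let $(s_i)$ be an orthonormal basis of $\mathcal S$, and let $Z_2=\sum_i((\hat P-P)[1_Ts_i])^2$. Then $\mathbb EZ_2\le d_0M/b$. By Cauchy–Schwarz and $P(\Pi\Delta)^2\le P\Delta^2$,
$$|(\hat P-P)[1_T\Pi\Delta]|\le\sqrt{Z_2\,P\Delta^2}\le\gamma P\Delta^2+Z_2/\gamma.$$

*Step 3: the bilinear part.* The coordinates of $e$ lie in $\mathcal H$, so $(I-\Pi)e=V\phi$ for some matrix $V$. The coordinates of $e-r_\theta$ lie in $\mathcal S$, so
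$$\|V\|_F^2=P\|(I-\Pi)r_\theta\|^2\le\Omega_\theta.$$
By the commutation property, $(I-\Pi)\Lambda_\theta=u_y^\top V\phi$.

Let $A(x,y)=1_T\,\phi(x,y)\mathbf 1_y^\top/\sqrt{w_y}$, where $\mathbf 1_y\in\mathbb R^M$ is one-hot, and let $\Xi=(\hat P-P)A$. The matrix $\Xi$ does not depend on $\theta$. Let $U$ have columns $\sqrt{w_y}\,u_y$, so that $\|U\|_F^2\le L(m+M)$. Then
$$|(\hat P-P)[1_T(I-\Pi)\Lambda_\theta]|=|\mathrm{tr}(V\Xi U^\top)|\le\|\Xi\|\sqrt{\Omega_\theta L(m+M)}\le\frac\lambda4\Omega_\theta+Z_3,$$
where $Z_3=L(m+M)\|\Xi\|^2/\lambda$. The same bound holds for $\theta'$.

By construction $\|A\|\le\sqrt b$, and
$$P[AA^\top]\preceq P[\phi\phi^\top]=I,\qquad P[A^\top A]\preceq\mathrm{diag}\big((w_y-1)/w_y\big)\preceq I.$$
Since $m+M\le2^L$, inequality (2) gives
$$\Pr(\sqrt b\,\|\Xi\|\ge z)\le2^L\exp\Big(-\frac{z^2/2}{1+2z/3}\Big).$$
Integrating yields $\mathbb E\|\Xi\|^2\le CL^2/b$. Hence $\mathbb EZ_3\le CL^3(m+M)/(\lambda b)$.

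*Step 4: the penalty.* Let $\psi(x,y)$ be the vector of values of an orthonormal basis of $\mathcal H+\mathcal S$. Its dimension is at most $\min\{m+d_0M,NM\}$. We can write $r_\theta=V'\psi$ with $\|V'\|_F^2=\Omega_\theta$.

Put $\beta=b/(80L)$, $T'=\{\|\psi\|^2\le\beta\}$ and $\Xi'=(\hat P-P)[1_{T'}\psi\psi^\top]$. Markov's inequality gives $P(T'^c)\le(m+d_0M)/\beta$. Inequality (2) with $\nu=\beta$ gives
$$\Pr(\|\Xi'\|\ge1/4)\le2NM\exp(-2L)\le1/b.$$
We have $(\hat P-P)[1_{T'}\|r_\theta\|^2]=\mathrm{tr}(V'\Xi'V'^\top)$. Since $0\le\lambda\|r_\theta\|^2\le1$, it follows that
$$\lambda\,\big|(\hat P-P)\|r_\theta\|^2\big|\le\frac\lambda4\Omega_\theta+Z_4,\qquad Z_4=(\hat P+P)(T'^c)+1\{\|\Xi'\|\ge1/4\}.$$
The same bound holds for $\theta'$, and $\mathbb EZ_4\le CL(m+d_0M)/b$.

Take $Z=Z_1+Z_2/\gamma+2Z_3+2Z_4$. The bound on $\mathbb EZ$ follows because $L\le1/\gamma$ and $\lambda\le1$. ∎

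### A.3 Contraction and Compression

**Lemma 5 (Contraction).** *Let $\theta=(e,u,H)$ be feasible for $f$, let $G$ be a $K$-sketch, and put $f^+_x=(f_x,Ge_x)$. With probability at least $1-2^{-L}$, there is $H^\circ$ such that $\theta^\circ=(e^\circ,u^\circ,H^\circ)$ is feasible for $f^+$ and*
$$\Omega_{\theta^\circ}\le\tfrac1{12}\Omega_\theta+10R\big(\mathcal E(\Lambda_\theta)+\mathcal E^\circ\big).$$

*Proof.* Let $A_y$ be the matrix whose $i$-th column is $D_y$ applied to the $i$-th coordinate of $u$. By linearity, $D_y\Lambda_\theta(x,\cdot)=A_ye_x$. With $\Delta=\Lambda_\theta-\Lambda^\circ$, Lemma 1 gives
$$e^\circ_x=A_ye_x-D_y\Delta(x,\cdot),\qquad\|A_y\|_F^2\le3L\sum_{j,a}\|u_{y^{j\to a}}\|^2\le\frac{3L^3}\kappa.$$
Define the block matrix
$$H^\circ_y=\big[\,A_y(I-G^\top G)H_y\quad A_yG^\top\,\big].$$
Then
$$r_{\theta^\circ}(x,y)=e^\circ_x-H^\circ_yf^+_x=A_y(I-G^\top G)\,r_\theta(x,y)-D_y\Delta(x,\cdot).$$

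Apply Lemma 3 with $\delta^2=\kappa/(72L^3)$ to each row of $A_y$ and the vector $r_\theta(x,y)$, for every $(x,y)$. There are at most $2NM^2$ such pairs of vectors, and $K\delta^2/8\ge3L$. The total failure probability is at most $4NM^2\exp(-3L)\le2^{-L}$. Outside this event, for all $x$ and $y$,
$$\|r_{\theta^\circ}\|^2\le2\delta^2\|A_y\|_F^2\|r_\theta\|^2+2\|D_y\Delta(x,\cdot)\|^2\le\tfrac1{12}\|r_\theta\|^2+2\|D_y\Delta(x,\cdot)\|^2.$$
The right-hand side is at most $R/12+R/2\le R$. The other constraints hold by Lemma 1 and because $\Lambda_{\theta^\circ}=\log g$. Integrating under $p$ and applying Lemma 2 gives the bound on $\Omega_{\theta^\circ}$. ∎

**Lemma 6 (Compression).** *Let $\theta$ be feasible for $f$, and let $\hat p$ be defined by (1) from a $K'$-sketch $G$. Then*
$$\mathbb E_G\,\mathcal L(\hat p)\le\Big(1+\frac\rho4\Big)\Big(\mathcal E(\Lambda_\theta)+\frac\lambda4\Omega_\theta\Big).$$

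*Proof.* Expanding (1) gives $\hat u_y^\top\hat e_x=\Lambda_\theta+\xi$, where $\xi=u_y^\top(G^\top G-I)r_\theta(x,y)$. Since $\sqrt{LR}\le K'/4$ and $\lambda R\le1$, Lemma 3 gives $\mathbb E\xi=0$ and
$$\mathbb E\exp\xi\le\exp\big(\lambda\|r_\theta\|^2/16\big)\le1+\lambda\|r_\theta\|^2/8.$$
By Jensen's inequality and $\sum_y\exp\Lambda_\theta\le1$,
$$\mathbb E_G\,\mathcal L(\hat p)=\mathcal E(\Lambda_\theta)+\sum_xp(x)\,\mathbb E\log\sum_y\exp(\Lambda_\theta+\xi)\le\mathcal E(\Lambda_\theta)+\frac\lambda8W_{\Lambda_\theta}\|r_\theta\|^2.$$
By (3) and Lemma 2, $W_{\Lambda_\theta}\|r_\theta\|^2\le2\Omega_\theta+2R\,\mathcal E(\Lambda_\theta)$. The claim follows from $\lambda R\le\rho$. ∎

### A.4 Proofs of the Main Results

*Proof of Theorem 1.* If $n<L$, the uniform distribution has loss at most $\log M\le L$, which is within the bound. Assume $n\ge L$, so that $b\ge n/(2L)$. Every $f^t$ has dimension at most $KL\le CL^5/\kappa$. The output therefore has width at most $KL+K'\le CL^7/(\rho\kappa)$.

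*Loss.* Write $\mathcal E_t=\mathcal E(\Lambda_{\theta_t})$, $\Omega_t=\Omega_{\theta_t}$ and $\Phi_t=\mathcal E_t+\frac\lambda4\Omega_t\in[0,B+1]$. Batch $t$ is independent of $f^t$. Lemma 4, applied conditionally on $f^t$, provides variables $Z^{(t)}\ge0$ with
$$\mathbb EZ^{(t)}\le C\epsilon,\qquad\epsilon:=\frac{L^{10}(m+M)}{\rho\kappa n}.$$

Let $\mathcal A$ be the event that the conclusion of Lemma 5 holds in every round. Then $\Pr(\mathcal A^c)\le L2^{-L}\le L/n$. On $\mathcal A$, for each $t\le L+1$, we have a parameter $\theta^\circ_t$ with logits $\Lambda^\circ$ that is feasible for $f^t$. For $t\ge2$ it comes from Lemma 5. For $t=1$ it is $(e^\circ,u^\circ)$, whose residual $e^\circ_x$ has squared norm at most $R/4$. Put $\omega_t=3\lambda\Omega_{\theta^\circ_t}\in[0,1]$.

On batch $t$, the empirical cost of $\theta_t$ exceeds that of $\theta^\circ_t$ by at most $1/n$. In the population,
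$$P(c_{\theta_t}-c_{\theta^\circ_t})=\mathcal E_t-\mathcal E^\circ+\lambda(\Omega_t-\Omega_{\theta^\circ_t}).$$
Lemmas 4 and 2, with $18\gamma B^2=\rho/10$, therefore give
$$\mathcal E_t+\frac\lambda2\Omega_t\le\mathcal E^\circ+\frac{\omega_t}2+\frac\rho{10}(\mathcal E_t+\mathcal E^\circ)+Z^{(t)}+\frac1n.$$
Lemma 5, with $30\lambda R=\rho/10$, gives
$$\omega_{t+1}\le\frac\lambda4\Omega_t+\frac\rho{10}(\mathcal E_t+\mathcal E^\circ).$$
Adding the two inequalities and using $\mathcal E_t\le\Phi_t$, we obtain on $\mathcal A$
$$\Big(1-\frac\rho5\Big)\Phi_t\le\Big(1+\frac\rho5\Big)\mathcal E^\circ+\frac{\omega_t}2-\omega_{t+1}+Z^{(t)}+\frac1n.$$

Multiply by $\pi_t$ and sum over $t$. Since $\pi_{t+1}=2\pi_t$, the terms in $\omega$ telescope to at most $\pi_1/2\le1/n$. On $\mathcal A^c$ we use $\Phi_t\le B+1$. As $(1+\rho/5)/(1-\rho/5)\le1+\rho/2$, we find
$$\mathbb E\Phi_\tau\le(1+\rho/2)\mathcal E^\circ+C\epsilon.$$
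Lemma 6 and $(1+\rho/4)(1+\rho/2)\le1+\rho$ give $\mathbb E\mathcal L(\hat p)\le(1+\rho)\mathcal L(g)+C\epsilon$. The procedure does not depend on $g$, so we may take the infimum over $g$.

*Running time.* Only step 1 needs an argument. Let $\mathcal V\subset\mathbb R^{N+M+NM}$ be the linear space of vectors $(e,u,r_\theta)$ that arise from parameters of width one with $e\in\mathcal H$, ignoring the inequality constraints. A parameter of width $d$ gives $z_1,\dots,z_d\in\mathcal V$, and hence a positive semidefinite operator $\Sigma=\sum_iz_iz_i^\top$ on $\mathcal V$. Conversely, factoring such an operator yields a parameter of width at most $\dim\mathcal V$, with $H$ obtained by solving linear systems.

The quantities $\|e_x\|^2$, $\|u_y\|^2$, $\|r_\theta(x,y)\|^2$ and $\Lambda_\theta(x,y)$ are entries of $\Sigma$. The objective is therefore linear in $\Sigma$, and the feasible set is convex with an explicit separation oracle. On this set, $\mathrm{tr}\,\Sigma\le3NMR$.

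Let $z_0\in\mathcal V$ correspond to $e\equiv-\log(2M)$, $u\equiv1$ and $H=0$. Every symmetric operator on $\mathcal V$ within Frobenius distance $1/10$ of $z_0z_0^\top+I_{\mathcal V}/10$ is positive semidefinite. Its entries are within $1/5$ of those of $z_0z_0^\top$, so it is feasible.

For a convex body given by a separation oracle, the ellipsoid method returns a feasible $1/n$-minimizer in time polynomial in the dimension and in the logarithms of $n$, of the range of the objective, and of the ratio between the outer and inner radii (Bubeck, 2015, Theorem 2.4). All these quantities are polynomially bounded here. ∎

*Proof of Corollary 2.* In the first case, $p(\cdot|\cdot)$ belongs to $\mathcal P_\kappa(\mathbb R^{\mathcal X})$. In the second, $\kappa\le1/(2q)$, and we take $g_j(a|x)=(1-q_j\kappa)\,p(a|\mathrm{pa}_j)+\kappa$. Then $g\in\mathcal P_\kappa(\mathbb R^{\mathcal X})$ and
$$\mathcal L(g)\le-\sum_j\log(1-q_j\kappa)\le2q\kappa\log_2M.$$
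Theorem 1 gives both bounds. In both cases $\log g_j(a|\cdot)$ depends only on $\mathrm{pa}_j$, so it lies in the polynomial space of Section 2.2. This proves the third statement. ∎

*Proof of Theorem 3.* We use Assouad's method (Tsybakov, 2009). Let $\phi_1,\dots,\phi_J$ take values in $\{0,\pm1\}$ and satisfy $\sum_y\phi_i(x,y)=0$ for all $x$. Suppose that their supports partition $\mathcal X\times\mathcal Y$ into equal parts. For $\sigma\in\{\pm1\}^J$, set
$$p_\sigma=\frac1{NM}\Big(1+\eta\sum_i\sigma_i\phi_i\Big),\qquad\eta^2=\frac1{16}\min\{1,J/n\}.$$
If $\sigma$ and $\sigma'$ differ in one sign, then $\mathrm{KL}(p_\sigma\|p_{\sigma'})\le\chi^2(p_\sigma\|p_{\sigma'})\le8\eta^2/J$. By Pinsker's inequality, the laws of the two samples are within total variation $1/2$. For uniform $\sigma$, any guess of $\sigma_i$ is thus wrong with probability at least $1/4$.

Guess $\sigma_i$ by the sign of $\sum_{x,y}\phi_i\hat p/N$. Since $\sum_{x,y}\phi_ip_\sigma=\eta\sigma_i/J$, each wrong guess contributes at least $\eta/J$ to $\|\hat p/N-p_\sigma\|_1$. This distance therefore has mean at least $\eta/4$. The inequalities of Pinsker and Jensen give $\mathbb E\mathcal L(\hat p)\ge\eta^2/32$ for some $\sigma$.

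We apply this to three families.

- Let $q$ be the largest power of two not exceeding $1/(2\kappa)$, and write $\mathcal Y$ as $\{1,\dots,q\}$ times binary factors. Take the functions $1\{x=x'\}(1\{y_1=2i\}-1\{y_1=2i-1\})$, for $x'\in\mathcal X$ and $i\le q/2$. All table entries are at least $1/(2q)\ge\kappa$, and $J=Nq/2\ge N/(8\kappa)$.
- Number the outputs, fix a balanced sign function $s$ on $\mathcal X$, and take $s(x)(1\{y=2i\}-1\{y=2i-1\})$. Here $J=M/2$.
- Exchange the roles of $\mathcal X$ and $\mathcal Y$ in the previous family. Here $J=N/2$.

In the last two families, $p_\sigma(y|x)=(1+\eta s_1(x)s_2(y))/M$ for balanced sign functions $s_1$ and $s_2$. Each of these is the first coordinate of a bijection onto a binary cube. Thus (FH) holds with one edge and table entries in $[1/4,3/4]$. Taking the largest of the relevant lower bounds proves both claims. ∎
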